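\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}_L}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title[Stackelberg Equilibria with Rank-Dependent Utilities]
{Stackelberg Equilibria in Monopoly Insurance Markets\\ with Rank-Dependent Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

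\begin{document}

\begin{abstract}
We study a monopolist insurer who chooses a distortion premium principle, and a policyholder who then buys a no-sabotage indemnity against a bounded loss. Andraos, Ghossoub, Li, and Shi (2026) characterized the Stackelberg equilibria of this game when utility is linear in wealth. We extend their theorem to rank-dependent utility on both sides of the market, with smooth concave utility functions and arbitrary probability weighting functions. Equilibria exist, and the equilibrium contracts are exactly the solutions of a problem with one integral constraint. In equilibrium, a layer of the loss is fully covered if its marginal revenue exceeds its marginal cost, and is not covered in the opposite case. Together with the binding constraint, this rule is also sufficient under a regularity condition on the policyholder's utility. The condition holds for linear, quadratic, exponential, and logarithmic utility, and for every power utility if the loss is at most half of wealth. Unlike in the linear case, the policyholder can gain strictly, and equilibria can be inefficient. If the policyholder has convex marginal utility and non-decreasing absolute risk aversion, the insurer still obtains at least $1/e$ of its first-best payoff, and this constant is sharp.
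\end{abstract}

\maketitle

%==================================================================
\section{Introduction}

An insurer with market power who announces a pricing rule, and then lets a customer choose coverage at those prices, is the leader in a two-stage game. The solution of this game is called a \textit{Stackelberg equilibrium} or, after \citet{Bowley}, a \textit{Bowley optimum}.

The concept entered insurance with \citet{CG}, who obtained explicit results for expected utility maximizers with exponential, quadratic, or linear utility. \citet{Taylor} treated more general risk exchanges. \citet{BJ} allow a wide class of utility functions for a two-point loss, and find that the equilibrium is inefficient. Other variants involve moment constraints \citep{CTZ}, mean-variance preferences \citep{LY}, and nonlinear prices for deductible or coinsurance contracts \citep{GLS}. A second line of work lets agents distort probabilities, but keeps their utility linear in wealth. It includes \citet{CYZ}, and extends to private information \citep{BCZ} and to markets with many agents \citep{GZ,AGZ}. Under symmetric information, a recurring conclusion of this line is that monopoly is efficient and leaves nothing to the buyer; see in particular \citet{BG}.

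The closest work to this paper is \citet{AGLS}. There, the insurer is risk neutral, and the policyholder minimizes a distortion risk measure whose distortion function $T$ may have any curvature. Write $S$ for the survival function of the loss. Their Theorem~3.9 and Corollary~3.10 show that the layer at level $x$ is sold at the price $T(S(x))$ if $T(S(x))>S(x)$, and is not sold if $T(S(x))<S(x)$. Their argument uses the fact that the value of a layer to the policyholder does not depend on what else is bought. This fails once utility is concave, because each layer sold changes the willingness to pay for all the others. The \emph{follower's} problem is well understood when concave utility is combined with probability weighting \citep{XZZ,LWY}. To our knowledge, the \emph{leader's} problem has not been solved in that case.

This paper treats the game when both agents have rank-dependent utility \citep{Quiggin}. Utility functions are smooth and concave. The weighting functions and the distribution of the bounded loss are arbitrary. The main result, Theorem~\ref{ThMain}, reduces the game to a problem with a single integral constraint, proves existence, and identifies all equilibrium prices. It also identifies what replaces $T(S(x))$ in the coverage rule. This is the tail of a signed \emph{marginal revenue} measure, which in general differs from the price.

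The reduced problem need not be convex, even for exponential utility. We show that the coverage rule itself forces the indemnity, net of the premium, below a ceiling determined by the policyholder's risk tolerance. Concavity of revenue is therefore needed only below that ceiling. Under this regularity condition, which does not involve the weighting functions or the loss distribution, we obtain necessary and sufficient conditions for equilibrium. Under its strict version, we obtain uniqueness. The theorem of \citet{AGLS} is the case of linear utilities. An example shows that sufficiency can fail without regularity.

The welfare conclusions of the linear model do not carry over. We determine exactly when an equilibrium is Pareto optimal, and give a condition under which the policyholder gains strictly. For policyholders with convex marginal utility, Theorem~\ref{ThShare} replaces full surplus extraction by a lower bound on the insurer's share. The bound is $1/e$ under non-decreasing absolute risk aversion, and it is then best possible.

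Several of our tools are borrowed. Working with marginal indemnities is the method of \citet{Assa} and \citet{ZWTA}. Eliminating prices through the buyer's first-order condition is the classical offer-curve argument, familiar from the primal approach to optimal taxation \citep{LS}. The constant $1/e$ is known from single-good monopoly with log-concave demand \citep[e.g.,][]{AR}, and our proof adapts the comparison with an exponential curve that underlies it.

Section~\ref{SecForm} sets up the market. Section~\ref{SecChar} characterizes equilibria, and Section~\ref{SecPO} studies their welfare properties. Section~\ref{SecEx} contains examples, and Section~\ref{SecCon} concludes. The proofs are in Appendix~\ref{App}.

%==================================================================
\section{Problem Formulation}\label{SecForm}

A policyholder with initial wealth $w$ faces a loss $X$ with values in $[0,M]$, where $0<M<\infty$. Let $F$ be the law of $X$, and let $S(x)=\p(X>x)$. The law may have atoms, and its support may have gaps. For a finite signed measure $B$ on $[0,M]$, we write $\bar B(x)=B((x,M])$. Unless another measure is named, ``a.e.'' refers to Lebesgue measure.

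\subsection{Contracts}

Indemnities satisfy the no-sabotage condition of \citet{CD}. That is, they belong to $\cI=\{I\in\cN: I(0)=0\}$, where
\[
\cN=\{n:[0,M]\to\bbR \mid n \text{ is non-decreasing and $1$-Lipschitz}\}.
\]
A contract $(I,\pi)\in\cI\times\bbR$ consists of an indemnity and a premium. We identify it with its \emph{net indemnity} $n=I-\pi\in\cN$, so that $\pi=-n(0)$ and $I'=n'$. The policyholder's final wealth when the loss is $x$ is
\[
W_n(x)=w-x+n(x).
\]
The set $\cN$ is convex, and is closed under pointwise minima and the addition of constants. Let $\cN_0=\{n\in\cN: n(0)\le0\le n(M)\}$. For $n\in\cN_0$,
\begin{equation}\label{range}
x-M\le n(x)\le x\quad\text{and}\quad W_n(x)\in[w-M,w],\qquad x\in[0,M].
\end{equation}

\subsection{Preferences}

A \emph{distortion function} is a non-decreasing map $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$. Continuity is not required. Let $\rho_T(Y)=\int Y\dd T\circ\p$ denote the Choquet integral. Let $\mu_T$ be the probability measure on $[0,M]$ such that $\bar\mu_T=T\circ S$ at every continuity point of $T\circ S$ in $(0,M)$. If $f$ is non-decreasing and Lipschitz, a change of variables in the Choquet integral and Fubini's theorem give
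\begin{equation}\label{choquet}
\rho_T(f(X))=f(0)+\int_0^M f'(x)\,T(S(x))\dd x=\int f\dd\mu_T .
\end{equation}

The policyholder has a utility function $u$ and a distortion function $T$. The insurer has a utility function $v$, defined on profits, and a distortion function $T_0$. Put $\mu=\mu_T$ and $\nu=\mu_{T_0}$. By \eqref{choquet}, the rank-dependent utilities of a contract $n$ are
\[
U(n)=-\rho_T\big(-u(W_n(X))\big)=\int u(W_n)\dd\mu,
\qquad
V(n)=-\rho_{T_0}\big(-v(-n(X))\big)=\int v(-n)\dd\nu .
\]
The following assumption is in force throughout.

\begin{assumption}\label{As}
The functions $u\in C^2(\bbR)$ and $v\in C^1(\bbR)$ are concave, with $u'>0$, $v'>0$, and $v(0)=0$.
\end{assumption}

Let $A=-u''/u'$ be the policyholder's absolute risk aversion. Only the restriction of $u$ to $[w-M,w]$ will matter. Hence quadratic utility with $u'>0$ on this interval is covered after a modification outside it, and so are logarithmic and power utility when $w>M$.

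The insurer is \emph{risk neutral} if $v$ and $T_0$ are identity maps. In that case $\nu=F$ and $V(n)=\pi-\E[I(X)]$. If also $u(c)=c$, then $U(n)=w-\rho_T(X-I(X)+\pi)$, and we obtain the preferences of \citet{AGLS}.

\subsection{A Sequential-Move Game}

The insurer first chooses a pricing distortion $g$, under which an indemnity $I$ costs
\[
\Pi_g(I)=\rho_g(I(X))=\int_0^M I'(x)\,g(S(x))\dd x .
\]
An indemnity is a \emph{best response} to $g$ if it maximizes $J\mapsto U(J-\Pi_g(J))$ over $\cI$. A pair $(I,g)$ is called a \emph{market mechanism}, and its net indemnity is $I-\Pi_g(I)\in\cN_0$.

\begin{definition}
A mechanism $(I^*,g^*)$ is a Stackelberg equilibrium if $I^*$ is a best response to $g^*$, and $V(I^*-\Pi_{g^*}(I^*))\ge V(I-\Pi_g(I))$ for every mechanism $(I,g)$ in which $I$ is a best response to $g$.
\end{definition}

\begin{definition}
A contract $n$ is individually rational if $U(n)\ge U(0)$ and $V(n)\ge0$. It is Pareto optimal if no $\tilde n\in\cN$ satisfies $U(\tilde n)\ge U(n)$ and $V(\tilde n)\ge V(n)$ with one inequality strict.
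\end{definition}

%==================================================================
\section{Characterization of Stackelberg Equilibria}\label{SecChar}

All optimality conditions below compare a benefit with a cost, layer by layer. For finite signed measures $B$ and $C$ on $[0,M]$, let
\[
\cL(B,C)=\big\{n\in\cN \;\big|\; n'=1 \text{ a.e.\ on }\{\bar B>\bar C\},\ \ n'=0\text{ a.e.\ on }\{\bar B<\bar C\}\big\}.
\]

\subsection{The Policyholder's Problem}

For $n\in\cN$, define the probability measure
\[
Q_n(\mathrm dx)=\frac{u'(W_n(x))\,\mu(\mathrm dx)}{\int u'(W_n)\dd\mu}.
\]
The tail $\bar Q_n(x)$ is the marginal willingness to pay for the layer at $x$ of a policyholder who holds $n$. Up to its assumptions on the distortion functions, the next result is Theorem~3.1 of \citet{LWY}, who build on \citet{CZ}. We include its short proof.

\begin{theorem}\label{ThBR}
An indemnity $I$ is a best response to $g$ if and only if $n=I-\Pi_g(I)$ belongs to $\cL(Q_n,\mu_g)$.
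\end{theorem}

\subsection{The Insurer's Problem}

Define
\[
r_x(s)=s\,u'(w-x+s),\qquad \Gamma(n)=\int r_x(n(x))\,\mu(\mathrm dx)=\int n\,u'(W_n)\dd\mu .
\]
Here $r_x(s)$ is the revenue, in units of utility, from selling a net payment $s$ in state $x$ at its marginal value. We will show that the game reduces to the problem
\begin{equation}\label{P}
\max\ \{V(n) : n\in\cN,\ \Gamma(n)\ge0\}.\tag{P}
\end{equation}
Let $D_n(x)=r_x'(n(x))=u'(W_n(x))+n(x)\,u''(W_n(x))$. The \emph{marginal revenue} and \emph{marginal cost} measures at $n$ are
\[
R_n(\mathrm dx)=\frac{D_n(x)\,\mu(\mathrm dx)}{\int D_n\dd\mu},
\qquad
C_n(\mathrm dx)=\frac{v'(-n(x))\,\nu(\mathrm dx)}{\int v'(-n)\dd\nu}.
\]
The signed measure $R_n$ is defined whenever its denominator is positive. For a risk-neutral insurer, $\bar C_n=S$.

Next, define the \emph{ceiling}
\begin{equation}\label{ceiling}
b(x)=\max\{s\in[0,x]: s\,A_{\min}(x-s)\le1\},
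\qquad\text{where } A_{\min}(y)=\min_{w-y\le c\le w}A(c).
\end{equation}
For constant absolute risk aversion $a>0$, we have $b(x)=\min(x,1/a)$. For constant relative risk aversion $\gamma>0$, we have $b(x)=\min(x,w/\gamma)$.

\begin{definition}
The utility function $u$ is regular (strictly regular) if, for every $x\in[0,M]$, the function $r_x$ is concave (strictly concave) on $[x-M,b(x)]$.
\end{definition}

Regularity depends only on $u$, $w$, and $M$. It is important that concavity is required only up to the ceiling: for exponential utility, $r_x$ is strictly convex beyond $2/a$.

\begin{proposition}\label{PropReg}\leavevmode
\begin{enumerate}
\item If $u'$ is convex and $A$ is non-decreasing on $[w-M,w]$, then $u$ is regular. If also $u''<0$ there, then $u$ is strictly regular. Thus linear utility is regular, and quadratic and exponential utility are strictly regular.
\item Let $w>M$, and let $u'(c)=c^{-\gamma}$ on $[w-M,w]$, with $\gamma>0$. If $2\gamma M\le(\gamma+1)w$, then $u$ is strictly regular. This inequality holds whenever $\gamma\le1$ or $M\le w/2$.
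\end{enumerate}
\end{proposition}

We can now state the main result.

\begin{theorem}\label{ThMain}
Let Assumption~\ref{As} hold. Let $T$, $T_0$, and the law of $X$ on $[0,M]$ be arbitrary.
\begin{enumerate}
\item Stackelberg equilibria exist, and their net indemnities are exactly the solutions of \eqref{P}. A mechanism $(I,g)$ with net indemnity $n$ is a Stackelberg equilibrium if and only if $n$ solves \eqref{P} and
\begin{equation}\label{price}
g\circ S\ge\bar Q_n\ \text{ a.e.},\qquad\text{with equality a.e.\ on }\{I'>0\}.
\end{equation}

\item Every solution $n$ of \eqref{P} satisfies
\begin{equation}\label{MR}
\Gamma(n)=0,\qquad \int D_n\dd\mu>0,\qquad
n'(x)=\begin{cases}1,&\bar R_n(x)>\bar C_n(x),\\ 0,&\bar R_n(x)<\bar C_n(x),\end{cases}\quad\text{a.e.}
\end{equation}
Moreover, $n\le b$ holds $(\mu+\nu)$-a.e.

\item If $u$ is regular, then every $n\in\cN$ that satisfies \eqref{MR} solves \eqref{P}. Hence $(I,g)$ is a Stackelberg equilibrium if and only if \eqref{price} and \eqref{MR} hold. If $u$ is strictly regular, then any two equilibrium net indemnities agree $(\mu+\nu)$-a.e.
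\end{enumerate}
\end{theorem}

Prices are thus set by $Q_n$, while coverage is decided by $R_n$. The difference between the two comes from the term $n\,u''(W_n)$, which accounts for the fall in price caused by an additional sale.

When the insurer is risk neutral, the statements that hold $(\mu+\nu)$-a.e.\ hold almost surely. For example, a policyholder with exponential utility then receives $I(X)\le\pi+1/a$, however large the loss and however pessimistic the weighting function.

For linear $u$, both $Q_n$ and $R_n$ equal $\mu$. We then recover the characterization of \citet{AGLS}, in an almost-everywhere form and without their assumptions on $T$ and $F$.

\begin{corollary}\label{CorLin}
Suppose that $u$ is linear and the insurer is risk neutral. Then $(I,g)$ is a Stackelberg equilibrium if and only if $I\in\cL(\mu,F)$ and $g\circ S\ge T\circ S$ a.e., with equality a.e.\ on $\{I'>0\}$. The equilibrium profit is $\int_0^M\big(T(S(x))-S(x)\big)^+\dd x$.
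\end{corollary}

\begin{remark}
The insurer cannot do better with any other positively homogeneous premium principle, such as a loaded distortion principle or the standard deviation principle. If $n$ is the net indemnity of a best response to such a principle, then $t\mapsto U(tn)$ is maximized over $(0,1]$ at $t=1$. Its derivative there is $\Gamma(n)$, so $n$ is feasible for \eqref{P}.
\end{remark}

The reduction to \eqref{P} also gives a comparative statics result, for which regularity is not needed.

\begin{corollary}\label{CorComp}
Suppose that two policyholders differ only in their utility functions, and that their absolute risk aversions satisfy $A_1\le A_2$ on $[w-M,w]$. Then the insurer's equilibrium payoff is at least as large with the second as with the first.
\end{corollary}

Coverage, by contrast, can fall when absolute risk aversion rises; see Subsection~\ref{SubFull}.

%==================================================================
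\section{Pareto Efficiency and the Division of Surplus}\label{SecPO}

In the model of \citet[Proposition~4.2]{AGLS}, every equilibrium is Pareto optimal and satisfies $U(n)=U(0)$. Both conclusions depend on the linearity of utility. \citet{BJ} had already found inefficiency for expected utility and a two-point loss.

\begin{proposition}\label{PropPO}
Let $n$ be an equilibrium net indemnity.
\begin{enumerate}
\item The contract $n$ is individually rational. If $u$ is strictly concave on $[w-M,w]$ and $\mu(n\ne0)>0$, then $U(n)>U(0)$.
\item The contract $n$ is Pareto optimal if and only if $n\in\cL(Q_n,C_n)$.
\item Suppose that $A$ is positive and non-increasing on $[w-M,w]$, and that $\mu(n\neq0)>0$. Then $\bar Q_n>\bar R_n$ on $\{0<\bar\mu<1\}$. If $0<n'<1$ on a subset of $\{0<\bar\mu<1\}$ of positive Lebesgue measure, then $n$ is not Pareto optimal.
\end{enumerate}
\end{proposition}

We next ask how much of the surplus the insurer keeps. Let $V^*$ be its equilibrium payoff. Its first-best payoff is
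\[
V^{\max}=\sup\{V(n): n\in\cN,\ U(n)\ge U(0)\},
\]
which is what it could earn from a take-it-or-leave-it offer. In the linear model, $V^*=V^{\max}$.

\begin{theorem}\label{ThShare}
Suppose that $u'$ is convex on $[w-M,w]$, and that for some $K\ge1$,
\begin{equation}\label{K}
A(c)\le K\,A(c')\quad\text{whenever } w-M\le c\le c'\le w .
\end{equation}
Then, for every loss distribution on $[0,M]$, all $T$ and $T_0$, and every $v$ as in Assumption~\ref{As},
\[
V^*\ \ge\ \frac{V^{\max}}{e-1+K}.
\]
In particular, $V^*\ge V^{\max}/e$ if $A$ is non-decreasing. The constant $1/e$ cannot be improved, even for exponential utility, $T(t)=t$, and a risk-neutral insurer. No positive constant is valid for all $K$.
\end{theorem}

For power utility one can take $K=w/(w-M)$. The insurer then keeps at least the fraction $1/(e+1)$ whenever $M\le w/2$. We do not claim that the bound is sharp for $K>1$.

%==================================================================
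\section{Examples}\label{SecEx}

Throughout this section the insurer is risk neutral.

\subsection{Optimality of Full Insurance}\label{SubFull}

Let $u$ be regular, and consider $I(x)=x$. Wealth is then constant, so $\Gamma(n)=0$ means that $\pi=\rho_T(X)$. In that case $R_n$ has density $1-A(w-\pi)(x-\pi)$ with respect to $\mu$. By Theorem~\ref{ThMain}, full insurance is an equilibrium indemnity if and only if
\begin{equation}\label{full}
T(S(x))-S(x)\ \ge\ A(w-\pi)\int_{(x,M]}(z-\pi)\,\mu(\mathrm dz)\quad\text{for a.e. } x .
\end{equation}
The integral is nonnegative, because $\pi$ is the mean of $\mu$. For linear utility, \eqref{full} holds for every weakly risk-averse policyholder, as in \citet{AGLS}. For concave utility, the overweighting of the tail must be large enough.

For instance, let $X$ be uniform on $[0,1]$, let $T(t)=2t-t^2$, and let $A\equiv a>0$. Then $\mu$ has density $2x$ and $\pi=2/3$. Condition \eqref{full} reads $x(1-x)\ge\frac23a\,x^2(1-x)$. Full insurance is therefore the equilibrium exactly when $a\le3/2$, and a more risk-averse policyholder obtains less coverage. For $a\le3/2$, Proposition~\ref{PropPO} shows that the equilibrium is Pareto optimal and yet strictly benefits the policyholder.

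\subsection{Optimality of Coinsurance with a Coverage Limit}

The next result concerns expected utility. It applies to every power utility with $w>M$, whether or not it is regular.

\begin{proposition}\label{PropEU}
Let $T(t)=t$, and let $X$ have a positive density on $(0,M)$. Suppose that on $[w-M,w]$ the function $u$ is $C^3$, that $u''<0$, and that the prudence $P=-u'''/u''$ is nonnegative and non-increasing. Then, for every equilibrium contract $n=I-\pi$, there are $\kappa>0$ and $\ell\in(0,M]$ such that $I$ is constant on $[\ell,M]$ and
\[
u'(W_n)+n\,u''(W_n)=\kappa,\qquad I'=\frac{1-n\,P(W_n)}{2-n\,P(W_n)}\qquad\text{a.e.\ on }[0,\ell].
\]
\end{proposition}

Since $n(0)\le0$, the marginal indemnity starts at $1/2$ or more, so there is no deductible.

The limit does occur. For $u(c)=\log c$, we have $D_n(x)=(w-x)/W_n(x)^2$. If $\ell=M$, then $D_n\equiv\kappa$ and $\Gamma(n)=0$ give
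\[
n(x)=\lambda\sqrt{w-x}-(w-x),\qquad \lambda=\E\big[\sqrt{w-X}\,\big].
\]
This function belongs to $\cN$ if and only if $\lambda\le2\sqrt{w-M}$. In that case it satisfies \eqref{MR}, and it is the unique equilibrium contract. Otherwise $\ell<M$.

\subsection{Optimality of Deductibles}

With linear utility, \citet{AGLS} show that inverse-S-shaped weighting leads to a deductible. The next result gives the form that this takes under exponential utility.

\begin{proposition}\label{PropISS}
Let $A\equiv a>0$, and let $X$ have a positive density on $(0,M)$. Let $T$ be continuous on $[0,1]$ and $C^1$ on $(0,1)$. Suppose that $\beta(x)=e^{ax}\,T'(S(x))$ is non-increasing on $(0,x_0]$ and non-decreasing on $[x_0,M)$, for some $x_0\in(0,M)$. Then there are $d\in[0,M]$ and $\kappa>0$ such that the equilibrium contract satisfies $I=0$ on $[0,d]$ and, for a.e.\ $x>d$,
\[
I'(x)=1\qquad\text{or}\qquad \beta(x)\,\big(1-a\,n(x)\big)\,e^{-a\,n(x)}=\kappa .
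\]
If $\beta$ tends to infinity at both endpoints, then one can take $0<d<M$.
\end{proposition}

The hypotheses on $\beta$, including the last one, hold when $X$ is uniform and $T'(t)$ is proportional to $t^{-\theta_1}(1-t)^{-\theta_2}$ with $\theta_1,\theta_2\in(0,1)$. Such a $T$ is inverse-S-shaped, and $\log\beta$ is convex.

\subsection{Failure of Sufficiency without Regularity}\label{SubFail}

Let $w=M=2$ and $T(t)=t$. Let $X=2$ with probability $p=1/102$, and $X=0$ otherwise. Take $u'=1+\varphi$, where $\varphi$ is $C^1$ and non-increasing, equal to $100$ on $(-\infty,\frac1{10}]$, to $1$ on $[\frac15,\frac12]$, and to $0$ on $[1,\infty)$.

For $s\in[0,1]$, let $n_s$ be the affine function with $n_s(2)=s$ and $n_s(0)=-s\,u'(s)/101\in[-1,0]$. Then $n_s\in\cN$, $\Gamma(n_s)=0$, and $V(n_s)=p\,s\varphi(s)$. The maximum of $s\varphi(s)$ over $[\frac15,1]$ is at most $1$, and is attained at an interior point $s_0$. Hence $D_{n_{s_0}}(0)=D_{n_{s_0}}(2)=1$. It follows that $R_{n_{s_0}}=F$, so that \eqref{MR} holds. Nevertheless, $V(n_{s_0})\le p<10p=V(n_{1/10})$, and $n_{s_0}$ is not an equilibrium contract.

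%==================================================================
\section{Conclusion}\label{SecCon}

We have extended the equilibrium theorem of \citet{AGLS} to rank-dependent preferences with smooth concave utility. The policyholder's distortion function plays two roles in the linear model, as the price and as the criterion for coverage. Curvature separates these roles. Prices equal marginal willingness to pay, while coverage is determined by marginal revenue and marginal cost. The resulting conditions are always necessary, and they are sufficient for regular utility functions. Outside special cases they determine the contract implicitly.

The same separation changes the welfare properties of monopoly. Equilibria can be inefficient, and the policyholder can retain part of the surplus. With convex marginal utility and non-decreasing absolute risk aversion, the insurer's worst-case share of its first-best payoff is exactly $1/e$. The best constant in Theorem~\ref{ThShare} for $K>1$ remains open.

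%==================================================================
\appendix
\section{Proofs of Main Results}\label{App}

If $n,\tilde n\in\cN$ and $h=\tilde n-n$, then $n+\varepsilon h\in\cN$ for $\varepsilon\in[0,1]$. We call such an $h$ a \emph{direction} at $n$. Adding a constant to a direction gives another direction. By bounded convergence, the derivatives of $U$ and $V$ at $n$ along $h$ are positive multiples of $\int h\dd Q_n$ and $-\int h\dd C_n$, with factors that do not depend on $h$. The derivative of $\Gamma$ is $\int hD_n\dd\mu$. The functionals $U$ and $V$ are concave.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{LemLayer}
Let $B$ and $C$ be finite signed measures on $[0,M]$ with the same total mass, and let $n\in\cN$. Then $n\in\cL(B,C)$ if and only if $\int h\dd B\le\int h\dd C$ for every direction $h$ at $n$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\int(\tilde n-n)\dd(B-C)=\int_0^M(\tilde n'-n')(\bar B-\bar C)\dd x$. If $n\in\cL(B,C)$, the integrand is nonpositive a.e. Otherwise, taking for $\tilde n'$ the indicator of $\{\bar B>\bar C\}$ makes the integral positive.
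\end{proof}

\begin{lemma}\label{LemG}
For every $n\in\cN$, there is a distortion function $g_n$ with $g_n\circ S=\bar Q_n$ a.e.
\end{lemma}

\begin{proof}
Let $E$ be the set of continuity points of $T\circ S$ in $(0,M)$. Its complement in $[0,M]$ is countable. If $x<x'$ belong to $E$ and $S(x)=S(x')$, then $\mu((x,x'])=0$, and so $\bar Q_n(x)=\bar Q_n(x')$. Likewise, $\bar Q_n(x)=S(x)$ if $x\in E$ and $S(x)\in\{0,1\}$. Both $S$ and $\bar Q_n$ are non-increasing. We may therefore take $g_n(1)=1$ and
\[
g_n(t)=\sup\{\bar Q_n(x): x\in E,\ S(x)\le t\}\quad\text{for } t<1,
\]
with $\sup\varnothing=0$.
\end{proof}

If $S$ is a homeomorphism of $[0,M]$ onto $[0,1]$ and $T$ is differentiable, then $g_n(t)$ is proportional to $\int_0^tu'(W_n(S^{-1}(s)))\dd T(s)$, which is differentiable. In that case, allowing only differentiable pricing distortions, as \citet{AGLS} do, leaves the equilibrium contracts unchanged.

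\begin{lemma}\label{LemCeil}
Let $\alpha:[0,M]\to[0,\infty)$ be continuous and non-increasing, and put
\[
b_\alpha(x)=\max\{s\in[0,x]: s\,\alpha(x-s)\le1\}.
\]
Then $b_\alpha\in\cI$, and $b_\alpha(x)>0$ for $x>0$. For $s\in[0,x]$, we have $s\,\alpha(x-s)\le1$ if and only if $s\le b_\alpha(x)$. If $b_\alpha(x)<x$, then $s\,\alpha(x-s)=1$ at $s=b_\alpha(x)$.
\end{lemma}

\begin{proof}
The map $s\mapsto s\,\alpha(x-s)$ is continuous and non-decreasing on $[0,x]$, and vanishes at $0$. This gives every claim except $b_\alpha\in\cI$. Clearly $b_\alpha(0)=0$. Let $x'=x+\delta$ with $\delta>0$. Since $\alpha$ is non-increasing, $b_\alpha(x')\ge b_\alpha(x)$. If $s=b_\alpha(x')-\delta$ is positive, then $s\le x$ and $s\,\alpha(x-s)=s\,\alpha(x'-b_\alpha(x'))\le1$. Hence $b_\alpha(x)\ge b_\alpha(x')-\delta$ in all cases.
\end{proof}

The ceiling $b$ in \eqref{ceiling} is $b_\alpha$ with $\alpha=A_{\min}$.

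\subsection{Proof of Theorem \ref{ThBR}}

Since $\Pi_g(J)=\int J\dd\mu_g$, the map $J\mapsto U(J-\Pi_g(J))$ is concave on $\cI$. Its derivative at $I$ towards $J$ is a positive multiple of $\int(J-I)\dd Q_n-\int(J-I)\dd\mu_g$. Thus $I$ is a best response if and only if this quantity is nonpositive for all $J\in\cI$. Up to additive constants, the functions $J-I$ are exactly the directions at $n$. The claim follows from Lemma~\ref{LemLayer}.\qed

\subsection{Proof of Proposition \ref{PropReg}}

(1) Fix $x$ and put $m(s)=u'(w-x+s)$. On $[x-M,0]$, we have $r_x'(s)=m(s)+|s|\,|m'(s)|$. This is non-increasing, because $m$ is non-increasing and convex. On $[0,b(x)]$, we have
\[
r_x'(s)=m(s)\big(1-sA(w-x+s)\big).
\]
Since $A$ is non-decreasing, $A(w-x+s)=A_{\min}(x-s)$. Both factors are therefore nonnegative and non-increasing, and so is their product. If $u''<0$, then $m$ is strictly decreasing on the first interval, and the second factor is strictly decreasing on the second. Hence $r_x'$ is strictly decreasing.

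(2) Here $b(x)\le w/\gamma$, and
\[
r_x''(s)=\gamma\,(w-x+s)^{-\gamma-2}\big[(\gamma+1)s-2(w-x+s)\big].
\]
The bracket is negative for $x-M\le s\le0$. It also equals $(\gamma-1)s-2(w-x)$, which is negative for $s>0$ if $\gamma\le1$. If $\gamma>1$ and $s<w/\gamma$, it is strictly less than $(\gamma-1)w/\gamma-2(w-M)$, which is nonpositive by hypothesis.\qed

\subsection{Proof of Theorem \ref{ThMain}}

\emph{Step 1: Problem \eqref{P} has a solution, and its constraint binds.}
The contract $0$ is feasible, and $V(0)=0$. If $n(M)<0$ then $\Gamma(n)<0$, and if $n(0)>0$ then $V(n)<0$. Every feasible $n$ with $V(n)\ge0$ therefore lies in $\cN_0$. This set is compact in the supremum norm by the Arzel\`a--Ascoli theorem, and $V$ and $\Gamma$ are continuous on it. Hence a solution exists. If a solution $n$ had $\Gamma(n)>0$, then $n-\varepsilon$ would be feasible and strictly better for small $\varepsilon>0$. So $\Gamma(n)=0$ at every solution.

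\medskip
\emph{Step 2: Proof of (1).}
For any mechanism $(I,g)$ with net indemnity $n$,
\begin{equation}\label{gap}
\frac{\Gamma(n)}{\int u'(W_n)\dd\mu}=\int I\dd Q_n-\Pi_g(I)=\int_0^M I'(x)\big(\bar Q_n(x)-g(S(x))\big)\dd x .
\end{equation}
If $I$ is a best response to $g$, the last integrand is nonnegative a.e.\ by Theorem~\ref{ThBR}. Hence $n$ is feasible for \eqref{P}.

Conversely, let $n$ solve \eqref{P}, put $I=n-n(0)$, and take $g_n$ from Lemma~\ref{LemG}. By Step~1, $\int n\dd Q_n=0$, so $\Pi_{g_n}(I)=\int I\dd Q_n=-n(0)$. Thus $(I,g_n)$ has net indemnity $n$. By Theorem~\ref{ThBR}, $I$ is a best response to $g_n$.

It follows that $(I,g)$ is an equilibrium if and only if $I$ is a best response to $g$ and the net indemnity $n$ solves \eqref{P}. It also follows that every solution of \eqref{P} arises from an equilibrium.

Now let $(I,g)$ be a mechanism whose net indemnity $n$ solves \eqref{P}. If \eqref{price} holds, then $I$ is a best response by Theorem~\ref{ThBR}. If $I$ is a best response, then the integrand in \eqref{gap} is nonnegative and has integral zero. So $g\circ S=\bar Q_n$ a.e.\ on $\{I'>0\}$. On $\{I'=0\}$, Theorem~\ref{ThBR} gives $g\circ S\ge\bar Q_n$ a.e. This is \eqref{price}.

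\medskip
\emph{Step 3: Solutions satisfy \eqref{MR}.}
Let $n$ solve \eqref{P}. No direction $h$ at $n$ satisfies
\begin{equation}\label{improve}
\int hD_n\dd\mu>0\qquad\text{and}\qquad\int h\dd C_n<0,
\end{equation}
because a small step along $h$ would increase both $\Gamma$ and $V$.

Put $\delta=\int D_n\dd\mu$. If $\delta<0$, then $h=-1$ satisfies \eqref{improve}. Suppose that $\delta=0$. Since $u'>0$, the function $n\,u''(W_n)$ does not vanish $\mu$-a.e. Take $h=-n-k$ with a constant $k>M$. This is a direction, because constants belong to $\cN$. By \eqref{range}, $\int h\dd C_n<0$. Moreover,
\[
\int hD_n\dd\mu=-\Gamma(n)-\int n^2u''(W_n)\dd\mu-k\delta=-\int n^2u''(W_n)\dd\mu>0 .
\]
Again \eqref{improve} holds. Therefore $\delta>0$, and $R_n$ is defined.

If $n\notin\cL(R_n,C_n)$, then Lemma~\ref{LemLayer} gives a direction $h$ and a constant $k$ with $\int h\dd R_n>k>\int h\dd C_n$. Then $h-k$ satisfies \eqref{improve}. Hence $n\in\cL(R_n,C_n)$, and \eqref{MR} holds.

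\medskip
\emph{Step 4: Condition \eqref{MR} implies the ceiling.}
Let $n\in\cN$ satisfy \eqref{MR}. Since $\Gamma(n)=0$, we have $n\in\cN_0$. By Lemma~\ref{LemCeil}, $h=\min(n,b)-n\le0$ is a direction at $n$. If $h(x)<0$, then $b(x)<n(x)\le x$, and so
\[
n(x)\,A(W_n(x))\ge n(x)\,A_{\min}(x-n(x))>1 .
\]
Thus $D_n<0$ on $\{h<0\}$. By Lemma~\ref{LemLayer},
\[
0\le\int h\dd R_n\le\int h\dd C_n\le0 .
\]
Both integrals therefore vanish. Since $hD_n>0$ on $\{h<0\}$, the first gives $h=0$ $\mu$-a.e. The second gives $h=0$ $\nu$-a.e. Together with Step~3, this proves (2).

\medskip
\emph{Step 5: Sufficiency.}
Let $u$ be regular, let $n$ satisfy \eqref{MR}, and let $\hat n$ be any solution of \eqref{P}. Put $h=\hat n-n$. By \eqref{range} and Steps~3 and~4, both $n(x)$ and $\hat n(x)$ lie in $[x-M,b(x)]$ for $\mu$-a.e.\ $x$. Since $r_x$ is concave on this interval,
\begin{equation}\label{tangent}
0=\Gamma(\hat n)-\Gamma(n)\le\int hD_n\dd\mu .
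\end{equation}
Lemma~\ref{LemLayer} now gives $\int h\dd C_n\ge\int h\dd R_n\ge0$. By the concavity of $V$,
\begin{equation}\label{Vbound}
V(\hat n)-V(n)\le-\Big(\int v'(-n)\dd\nu\Big)\int h\dd C_n\le0 .
\end{equation}
Hence $n$ solves \eqref{P}.

\medskip
\emph{Step 6: Uniqueness.}
Let $u$ be strictly regular, and let $n$ and $\hat n$ both solve \eqref{P}. If $\mu(n\ne\hat n)>0$, then the inequality in \eqref{tangent} is strict. In that case \eqref{Vbound} gives $V(\hat n)<V(n)$, a contradiction. So $n=\hat n$ $\mu$-a.e., and therefore $\min(n,\hat n)$ is feasible. Since $v$ is strictly increasing, the optimality of $n$ and $\hat n$ forces $n=\min(n,\hat n)=\hat n$ $\nu$-a.e.\qed

\subsection{Proofs of Corollaries \ref{CorLin} and \ref{CorComp}}

In Corollary~\ref{CorLin}, $u$ is regular, $D_n$ is a positive constant, $Q_n=R_n=\mu$, and $C_n=F$. By \eqref{gap}, condition \eqref{price} implies $\Gamma(n)=0$. The characterization thus follows from Theorem~\ref{ThMain}(3). The profit is $\int_0^MI'\,(T\circ S-S)\dd x$, which is the stated integral.

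For Corollary~\ref{CorComp}, let $n$ solve \eqref{P} for $u_1$, and choose $x_0$ with $n(x_0)=0$. The ratio $u_2'/u_1'$ is non-increasing on $[w-M,w]$, and $W_n$ is non-increasing. So $q=u_2'(W_n)/u_1'(W_n)$ is non-decreasing, and $n\,q\ge n\,q(x_0)$ everywhere. It follows that $\Gamma_2(n)\ge q(x_0)\,\Gamma_1(n)=0$. Thus $n$ is feasible for $u_2$.\qed

\subsection{Proof of Proposition \ref{PropPO}}

(1) We have $V(n)\ge V(0)=0$. By concavity, $u(W_n)-u(W_n-n)\ge n\,u'(W_n)$. If $u$ is strictly concave, this inequality is strict wherever $n\ne0$. Integrate with respect to $\mu$, and use $\Gamma(n)=0$.

(2) Put $k_1=\int u'(W_n)\dd\mu$ and $k_2=\int v'(-n)\dd\nu$. If $n\in\cL(Q_n,C_n)$, then concavity and Lemma~\ref{LemLayer} give, for all $\tilde n\in\cN$,
\[
\frac{U(\tilde n)-U(n)}{k_1}+\frac{V(\tilde n)-V(n)}{k_2}\le\int(\tilde n-n)\dd(Q_n-C_n)\le0 .
\]
So $n$ is Pareto optimal. If $n\notin\cL(Q_n,C_n)$, then Lemma~\ref{LemLayer} gives, after subtraction of a constant, a direction $h$ with $\int h\dd Q_n>0>\int h\dd C_n$. A small step along $h$ increases both $U$ and $V$.

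(3) Put $k=\int nA(W_n)\dd Q_n$ and $f=nA(W_n)-k$, so that $\int f\dd Q_n=0$. Since $\int D_n\dd\mu=k_1(1-k)$ is positive, we have $k<1$. Moreover,
\[
\bar Q_n(x)-\bar R_n(x)=\frac1{1-k}\int_{(x,M]}f\dd Q_n=-\frac1{1-k}\int_{[0,x]}f\dd Q_n .
\]
The function $A(W_n)$ is positive and non-decreasing. Choose $x_0$ with $n(x_0)=0$. Then $nA(W_n)\ge nA(W_n(x_0))$, and $\int n\dd Q_n=0$ gives $k\ge0$. Hence $f<0$ on $\{n<0\}$, and $f$ is non-decreasing on $\{n\ge0\}$. The set $\{n<0\}$ is an initial interval of $[0,M]$. It has positive $Q_n$-measure, because $n$ has mean zero under $Q_n$ and does not vanish $Q_n$-a.e.

Let $0<\bar\mu(x)<1$, so that $[0,x]$ and $(x,M]$ both have positive $Q_n$-measure. If $f(x)>0$, then $f>0$ on $(x,M]$. If $f(x)\le0$, then $f\le0$ on $[0,x]$, and $f<0$ on $[0,x]\cap\{n<0\}$. This intersection is the smaller of two initial intervals of positive $Q_n$-measure. In both cases $\bar Q_n(x)>\bar R_n(x)$.

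Finally, \eqref{MR} gives $\bar R_n=\bar C_n$ a.e.\ on $\{0<n'<1\}$. So $\bar Q_n>\bar C_n$ and $n'<1$ on a set of positive Lebesgue measure, and part (2) applies.\qed

\subsection{Proof of Theorem \ref{ThShare}}

Put $\theta=1/(e-1+K)$, so that $\theta<1/2$. Put $\alpha(y)=\max\{A(c): w-M\le c\le w-y\}$. This function is continuous and non-increasing, so Lemma~\ref{LemCeil} applies to it. We claim that
\begin{equation}\label{key}
r_x\big(\min(\theta t,b_\alpha(x))\big)\ \ge\ \theta\,\big[u(w-x+t)-u(w-x)\big]
\quad\text{for } x\in[0,M],\ t\in[x-M,x].
\end{equation}
Write $m(s)=u'(w-x+s)$ and $\sigma=\min(\theta t,b_\alpha(x))$. The claim is then $\sigma\,m(\sigma)\ge\theta\int_0^tm(s)\dd s$. It is trivial for $t=0$.

Let $t<0$, so that $\sigma=\theta t$. Since $m$ is convex and non-increasing, its average over $[t,0]$ is at least $m(t/2)\ge m(\theta t)$. Multiplying by $\theta t<0$ gives the claim.

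Let $t>0$, so that $0<\sigma<t$. Put $a=\alpha(x-\sigma)$ and $z=a\sigma\in[0,1]$. We have $-m'(s)/m(s)=A(w-x+s)$. This is at most $a$ on $[0,\sigma]$ by the definition of $\alpha$, and at least $a/K$ on $[\sigma,t]$ by \eqref{K}. Integrating these bounds from $\sigma$, and substituting $s=\sigma\xi$, we obtain
\[
\int_0^tm(s)\dd s\le\sigma\,m(\sigma)\,H(z),
\qquad
H(\zeta)=\int_0^1e^{\zeta(1-\xi)}\dd\xi+\int_1^{t/\sigma}e^{-\zeta(\xi-1)/K}\dd\xi .
\]
The function $H$ is convex, with $H(0)=t/\sigma$ and $H(1)\le e-1+K=1/\theta$. If $\sigma=\theta t$, then $H(0)=1/\theta$, and convexity gives $H(z)\le1/\theta$. Otherwise $\sigma=b_\alpha(x)<x$, so $z=1$ by Lemma~\ref{LemCeil}, and again $H(z)\le1/\theta$. This proves \eqref{key}.

Now take any $\tilde n\in\cN$ with $U(\tilde n)\ge U(0)$ and $V(\tilde n)\ge0$. These inequalities force $\tilde n(M)\ge0\ge\tilde n(0)$, so \eqref{range} applies to $\tilde n$. Let $n=\min(\theta\tilde n,b_\alpha)\in\cN$. Integrating \eqref{key} with $t=\tilde n(x)$ gives
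\[
\Gamma(n)\ge\theta\,\big(U(\tilde n)-U(0)\big)\ge0 .
\]
By Theorem~\ref{ThMain}(1), and since $V$ is non-increasing and concave with $V(0)=0$,
\[
V^*\ge V(n)\ge V(\theta\tilde n)\ge\theta\,V(\tilde n).
\]
Taking the supremum over $\tilde n$ proves the bound.

It remains to prove the last two claims. Let the insurer be risk neutral, and let $T(t)=t$. Let $X=M$ with probability $p\in(0,1)$, and $X=0$ otherwise. For an equilibrium contract $n$, put $\pi=-n(0)\ge0$ and $s=n(M)\ge0$. The equation $\Gamma(n)=0$ reads $(1-p)\,\pi\,u'(w-\pi)=p\,s\,u'(w-M+s)$. Therefore
\begin{equation}\label{upper}
V^*\le(1-p)\,\pi\le p\,s\,\frac{u'(w-M+s)}{u'(w)}.
\end{equation}
We bound $V^{\max}$ from below by selling full insurance at the policyholder's reservation price.

For $u(c)=-e^{-c}$, \eqref{upper} gives $V^*\le p\,e^{M-1}$, while $V^{\max}\ge\log(1-p+pe^M)-pM$. Hence
\[
\limsup_{p\downarrow0}\frac{V^*}{V^{\max}}\le\frac{e^{M-1}}{e^M-1-M},
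\]
and the right-hand side tends to $1/e$ as $M\to\infty$.

For $u(c)=\log c$ and $M<w$, \eqref{upper} gives $V^*\le pw$, while $V^{\max}\ge w-w^{1-p}(w-M)^p-pM$. The last expression tends to $(1-p)w$ as $M\uparrow w$. So $\limsup_{M\uparrow w}V^*/V^{\max}\le p/(1-p)$, which is arbitrarily small for small $p$.\qed

\subsection{Proof of Proposition \ref{PropEU}}

Put $\kappa=\int D_n\dd F>0$ and $\Phi(x)=\int_x^M(D_n-\kappa)\dd F=\kappa\,(\bar R_n(x)-S(x))$. The function $\Phi$ is continuous, and $\Phi(0)=\Phi(M)=0$. By \eqref{MR}, $n'=1$ on $\{\Phi>0\}$ and $n'=0$ on $\{\Phi<0\}$. Let $\zeta=n\,P(W_n)$. The function $D_n$ is Lipschitz, with
\begin{equation}\label{Dprime}
D_n'=|u''(W_n)|\,\big[(1-n')(1-\zeta)-n'\big]\quad\text{a.e.}
\end{equation}
Both $n$ and $P(W_n)\ge0$ are non-decreasing. So if $\zeta(z)>1$, then $\zeta>1$ on $[z,M]$, and $D_n$ is strictly decreasing on $[z,M]$ by \eqref{Dprime}.

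Suppose that $(x_1,x_2)$ is a component of $\{\Phi>0\}$. On it, $D_n-\kappa$ is strictly decreasing by \eqref{Dprime}, and its integral with respect to $F$ is zero. Hence $\Phi(x)=\int_x^{x_2}(D_n-\kappa)\dd F<0$ for $x\in(x_1,x_2)$, a contradiction. Thus $\Phi\le0$.

Let $(x_1,x_2)$ be a component of $\{\Phi<0\}$. Since $\Phi$ vanishes at both endpoints, the component contains points $z_1<z_2$ with $D_n(z_1)>\kappa>D_n(z_2)$. As $n'=0$ there, \eqref{Dprime} shows that $\zeta(z)>1$ for some $z\in(z_1,z_2)$. Consequently $D_n<\kappa$ on $[z_2,M]$. Since $\Phi(x_2)=0$, this forces $x_2=M$.

Therefore $\{\Phi<0\}=(\ell,M)$ for some $\ell\in[0,M]$, and $I$ is constant on $[\ell,M]$. If $\ell=0$, then $n$ is constant, and $\Gamma(n)=0$ gives $n=0$. Then $\zeta\equiv0$, contrary to the preceding paragraph. So $\ell>0$. On $[0,\ell]$ we have $\Phi=0$, and hence $D_n=\kappa$. It follows that $\zeta\le1$ on $[0,\ell)$, and \eqref{Dprime} gives $n'=(1-\zeta)/(2-\zeta)$ a.e.\ there.\qed

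\subsection{Proof of Proposition \ref{PropISS}}

Since $F$ has full support, Theorem~\ref{ThMain} and Proposition~\ref{PropReg} show that $n$ is unique, and that $n\le1/a$ on $[0,M]$. The function $\psi(s)=(1-as)e^{-as}$ is nonnegative and decreasing for $s\le1/a$. We have $\mu(\mathrm dx)=T'(S(x))\,F(\mathrm dx)$. Hence $R_n$ has density $\beta\,\psi(n)/\kappa$ with respect to $F$, for a constant $\kappa>0$.

Put $G=\beta\,\psi(n)-\kappa$ and $\Phi(x)=\int_x^MG\dd F=\kappa\,(\bar R_n(x)-S(x))$. Then $\Phi$ is absolutely continuous, and $\Phi(0)=\Phi(M)=0$.

Let $(x_1,x_2)$ be a component of $\{\Phi<0\}$. On it $n$ is constant, and it contains points $z_1<z_2$ with $G(z_1)>0>G(z_2)$. Thus $\beta(z_1)>\beta(z_2)$, which implies $z_1<x_0$. On $(0,z_1]$, both $\beta$ and $\psi(n)$ are nonnegative and non-increasing, so $G>0$ there. Since $0=\Phi(x_1)=-\int_0^{x_1}G\dd F$, we conclude that $x_1=0$.

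Hence $\{\Phi<0\}=(0,d)$ for some $d\in[0,M]$, and $I=0$ on $[0,d]$. On $\{\Phi>0\}$ we have $I'=1$. At a.e.\ point of $\{\Phi=0\}$ we have $\Phi'=0$, and therefore $G=0$.

Finally, suppose that $\beta$ tends to infinity at both endpoints. Since $\psi(n(0))\ge1$, we have $G>0$ near $0$, and so $d>0$. If $d=M$, then $n$ is constant, and $\Gamma(n)=0$ gives $n=0$. Then $G>0$ near $M$, so $\Phi>0$ just below $M$, a contradiction.\qed

%==================================================================
\end{document}
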